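# Explicit codes approaching the optimal error exponent of classical-quantum channels at high rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Polar codes achieve the Holevo capacity and the standard rate regions of classical-quantum networks with block error probability $2^{-N^\beta}$, $\beta<1/2$. The optimal exponential decay is known from random coding. We give a deterministic code with a linear-time encoder and a quantum successive cancellation decoder. The encoder depends only on the rates, the input distributions and a tolerance $\delta>0$.

On every finite classical-quantum channel, the exponent of its average error is within $\delta$ of the reliability function at all rates above both the critical rate and three quarters of the capacity, for a suitable input distribution. To our knowledge this is new even for the binary symmetric channel.

For multiple access and interference channels the error is exponentially small at all positive rates that satisfy the multiple access or Han-Kobayashi inequalities strictly. Near the boundary of these regions the exponent is within $\delta$ of Gallager's, under a non-degeneracy condition that holds for full-rank outputs. For the Marton-Gelfand-Pinsker region we obtain only a positive exponent, with a channel-dependent encoder. The decoder knows the channel and is not claimed to be efficient.

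## 1 Introduction

A coding theorem can be asked for three things: a high rate, a small error probability, and a code that can be written down. Random coding supplies the first two. Explicit constructions have generally paid for the third with the second.

Polar codes [2] were carried over to classical-quantum channels by Wilde and Guha [3], and to networks by Hirche, Morgan and Wilde [4]. Hirche's thesis [1] treats multiple access and compound channels, the Han-Kobayashi region of the interference channel and the Marton-Gelfand-Pinsker region of the broadcast channel. It uses $O(N\log N)$ encoders and successive cancellation decoders, and sharpens the block error probability to $o(2^{-N^\beta})$ for $\beta<1/2$. The information set depends on the channel, and the error is averaged over random frozen bits. Larger fixed kernels raise $\beta$ but leave it below one [5].

The best possible error is exponentially small in $N$. Above the critical rate its exponent is given by the quantum version of Gallager's formula [6]. The converse is due to Dalai [7], and achievability to Renes [8], Li and Yang [9], and Cheng and Liu [10]. For networks, simultaneous decoders were given by Sen [11] (see also [12]), and error exponents by Hayashi and Cai [13]. None of these codes is explicit.

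The same gap exists for classical channels. The constructive families of Forney [14], Blokh and Zyablov [15], and Delsarte and Piret [16] can be decoded efficiently, but their guaranteed exponents are smaller than Gallager's. Thommesen [17] showed that concatenated codes reach Gallager's exponent under optimal decoding if the inner codes are drawn independently at random. A random outer code also works [18], and there are randomized linear-time encoders with the required statistics [19]. We know of no earlier deterministic polynomial-time construction that comes arbitrarily close to this exponent on an interval of rates, even for the binary symmetric channel.

In this work we remove the randomness at high rates. We replace the polar transform by a linear outer code of nearly optimal distance, followed by a cyclic list of *all* inner maps of a fixed size. Almost all these maps are highly nonlinear, so the linear structure of the outer code cannot line up with the confusions that the channel creates. Varying the inner code is Justesen's idea [20]. The Fourier estimate for product functions on a linear code follows work on leakage-resilient secret sharing [21].

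Section 2 contains preliminaries. Sections 3.1 and 3.2 describe the code and its decoder. Section 3.3 treats one sender and Section 3.4 many senders. Sections 3.5 to 3.7 apply the result to compound, interference and broadcast channels, and Section 4 concludes.

## 2 Preliminaries

### 2.1 Notation and definitions

Alphabets and Hilbert spaces are finite, and $\log$ is to base two. Powers of positive operators are taken on the support, and $\|\cdot\|_p$ is the Schatten norm. We write $[k]=\{1,\dots,k\}$. Unless a range is given, $0<s<1$, and always $\alpha=1/(1+s)$.

We use the following facts about positive operators. The map $A\mapsto A^s$ is operator monotone and operator concave, and $\operatorname{tr}A^{1+s}$ is monotone. The map $(A_j)_j\mapsto\operatorname{tr}(\sum_jA_j^\alpha)^{1/\alpha}$ is jointly concave [22]. Ando's inequality $\|(A+A')^s-A^s\|_p\le\|A'^s\|_p$ [23] and Hölder's inequality give
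$$\operatorname{tr}Y(A+A')^s\le\operatorname{tr}YA^s+\|Y\|_{1+s}\|A'\|_{1+s}^s .\tag{1}$$

There is a probability measure $\mu_s$ on $\mathbb R$ such that, whenever $\operatorname{supp}A\subseteq\operatorname{supp}\tau$,
$$A^s\le(1-s)\tau^s+s\int\tau^{-z}A\,\tau^{-\bar z}\,\mu_s(dy),\qquad z=\tfrac{1-s}2+iy .\tag{2}$$
This is the tangent of $A^s$ at $\tau$. Indeed, in an eigenbasis of $\tau$ the derivative multiplies matrix entries by
$$\frac{a^s-b^s}{a-b}=(ab)^{(s-1)/2}\,\frac{\sinh su}{\sinh u},\qquad e^{2u}=a/b,$$
and $\sinh(su)/(s\sinh u)$ is a characteristic function [24, Chapter 5]. We use (2) in the manner of the classical Duman-Salehi bound [25].

For a function $g$ on a group $\mathbb F_2^m$ we put $\hat g(\chi)=\mathbb E\,g\chi$ and $\operatorname{bias}(g)=\max_{\chi\ne1}|\hat g(\chi)|$, where $\chi$ runs over the characters. By Poisson summation, the mean of $g$ over a subgroup is the sum of $\hat g(\chi)$ over the characters trivial on that subgroup. For a coset the same holds up to the signs of the terms.

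### 2.2 Multi-user channels

There are $k$ senders with alphabets $\mathcal X_i$, independent inputs $X_i\sim P_i$ and rates $R_i>0$. The $P_i$ and $R_i$ are rational, and $R_T=\sum_{i\in T}R_i$.

A *receiver* is given by output states $\rho_x$ on a system $B$, for $x\in\prod_i\mathcal X_i$, and a nonempty set $J\subseteq[k]$ of senders whose messages it must decode. The channel is memoryless, and $\rho^{(n)}$ denotes its $n$-fold product. Put $\bar\rho=\mathbb E_{X_{J^c}}\rho_X$, a function of $X_J$. For $T\subseteq J$ define
$$E_T(s)=-\log\mathbb E_{X_{J\setminus T}}\operatorname{tr}\big(\mathbb E_{X_T}\bar\rho^{\,\alpha}\big)^{1+s},\qquad I_T=I(X_T;B\mid X_{J\setminus T}).$$
Then $E_\emptyset=0$, and $E_T$ is real analytic for $s>-1$, with $E_T(0)=0$ and $E_T'(0)=I_T$ [26]. It is concave for $s\ge0$, because each trace is log-convex in $s$ [27]. Gallager's exponent [6] is
$$E_G=\min_{\emptyset\ne S\subseteq J}\ \max_{0\le s\le1}\,[E_S(s)-sR_S].$$

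The error probability $P_e$ is averaged over independent uniform messages of all $k$ senders. The *exponent* of a code family is $\liminf-\frac1N\log P_e$ along its block lengths $N$.

## 3 Classical-quantum channels

### 3.1 The code

The parameters are a redundancy $\gamma\le1/4$, a tolerance $0<\epsilon<\gamma$, and an inner length $n$ for which every $nP_i$ is integral.

**Outer code.** Guruswami and Indyk [28] construct, for every rate $1-\gamma$ and every sufficiently small $\epsilon$, an explicit family of $\mathbb F_2$-linear codes over a constant alphabet $\mathbb F_2^b$. These codes have relative distance at least $\gamma-\epsilon/2$ and are encodable in time linear in their length $L$.

Sender $i$ interleaves $\lceil nR_i/((1-\gamma)b)\rceil$ copies of such a code. This gives a linear code $\mathcal C_i\subseteq\mathbb A_i^L$, where $\mathbb A_i$ is an $\mathbb F_2$-space of size $q_i$ with
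$$nR_i\le(1-\gamma)\log q_i\le nR_i+b .$$
Let $d+1$ be the minimum distance, and let $\mathcal C_i(F)$ be the subcode supported in $F\subseteq[L]$. For large $L$, with the Singleton bound,
$$|\mathcal C_i|\ge q_i^{(1-\gamma)L},\qquad d\ge(\gamma-\epsilon)L,\qquad|\mathcal C_i(F)|\le q_i^{\max(|F|-d,\,0)} .\tag{3}$$
We write $\mathbb A_T=\prod_{i\in T}\mathbb A_i$, $\mathbb A=\mathbb A_{[k]}$, $Q=|\mathbb A|$ and $q_{\min}=\min_iq_i$.

**Inner maps.** Let $\mathcal T_i\subseteq\mathcal X_i^n$ be the set of words of type $P_i$. Let $\Phi$ be the set of all tuples $\phi=(\phi_1,\dots,\phi_k)$ of maps $\phi_i:\mathbb A_i\to\mathcal T_i$. Let $\phi^1,\dots,\phi^L$ run through $\Phi$ cyclically in lexicographic order. Sender $i$ encodes its message as $c_i\in\mathcal C_i$ and transmits
$$\phi_i^1(c_i(1)),\ \dots,\ \phi_i^L(c_i(L)).$$
The block length is $N=nL$ and the rates are at least $R_i$. We fix $n$ and let $L$ grow, so encoding takes time $O(N)$. The constant is very large, since $|\Phi|$ is doubly exponential in $n$.

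Below, $\operatorname{poly}(n)$ and $O(\cdot)$ may depend on the rates, the input alphabets and $\epsilon$, but not on $L$, $s$ or the channel. The uniform distribution on $\mathcal T_i$ is at most $\operatorname{poly}(n)P_i^{\otimes n}$.

Although the code is deterministic, we can analyse it with a uniformly random $\phi\in\Phi$, whose words $\phi_i(a)$ are independent and uniform. For $L\ge|\Phi|$ and any function $\kappa\ge0$, the arithmetic-geometric mean inequality gives
$$\prod_{t=1}^L\kappa(\phi^t)\le\big(2\,\mathbb E_\phi\,\kappa(\phi)\big)^L .\tag{4}$$

A *$T$-kernel* is a nonnegative function $g(a,a'_T)$ on $\mathbb A\times\mathbb A_T$ that vanishes whenever $a_i=a_i'$ for some $i\in T$. The next lemma expresses the nonlinearity of the inner maps.

**Lemma 1.** *Let $g^\phi$, $\phi\in\Phi$, be $T$-kernels with $g^{\phi\circ\pi}(a,a')=g^\phi(\pi a,\pi a')$ for all tuples $\pi$ of permutations of the $\mathbb A_i$. Let $\bar g(\phi)$ be the mean of $g^\phi$. Let $w(\phi)$ be its largest conditional mean given the value of one of its $k+|T|$ arguments. Then*
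$$\mathbb E_\phi\operatorname{bias}(g^\phi)\le9\sqrt{\frac{\ln Q}{q_{\min}}}\ \mathbb E_\phi\sqrt{w(\phi)\bar g(\phi)} .$$

*Proof.* It suffices to fix $\phi$ and average over a uniform $\pi$, which leaves $w$ and $\bar g$ unchanged. Take a character $\chi\ne1$ and a sender $i$ on whose arguments it is nontrivial. Condition on the permutations of the other senders. If $i\in T$, the Fourier coefficient has the form
$$\Psi=\sum_{a\ne a'\in\mathbb A_i}h(a,a')\,\eta(a)\eta'(a').$$
Here $\sum|h|\le\bar g$, and every row and column sum of $|h|$ is at most $w/q_i$. The colouring $a\mapsto(\eta(a),\eta'(a))$ takes values in a nontrivial subgroup of $\{\pm1\}^2$. It is uniform among the colourings that use each element of this subgroup equally often. If $i\notin T$, then $\Psi=\sum_ah(a)\eta(a)$ and the same estimates apply.

Suppose instead that the colours are independent and uniform in the subgroup. Then $\mathbb E\Psi=0$, because $a\ne a'$ and one of $\eta,\eta'$ has mean zero. Changing one colour changes $\Psi$ by at most twice the corresponding row sum plus twice the column sum. The squares of these bounds add up to at most $16w\bar g/q_i$. The bounded differences inequality [29] gives
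$$\mathbb Ee^{\pm\theta\Psi}\le\exp(2\theta^2w\bar g/q_{\min}).$$

Independent colours are balanced with probability at least $(q_i+1)^{-3}\ge Q^{-6}$, so conditioning on this event costs a factor $Q^6$. Summing over at most $Q^2$ characters and two signs, we find
$$\mathbb E\max_{\chi\ne1}|\Psi|\le\frac{9\ln Q}{\theta}+\frac{2\theta w\bar g}{q_{\min}} .$$
Optimizing over $\theta>0$ proves the claim. ∎

### 3.2 Successive cancellation decoding

Let $P^*$ be the error of the best measurement for a given code. The decoder reads the message bits of the senders in $J$ one at a time, in any fixed order. For each bit it applies the Helstrom measurement of the split channel, in which the earlier bits are given and the later bits are uniform.

With correct earlier bits, each of these tests has average error at most $P^*$. Gao's bound [30] says that a sequence of projective tests fails with probability at most four times the sum of the individual failure probabilities. As in [1], this gives $P_e\le O(N)P^*$. It therefore suffices to bound $P^*$.

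We need a bound of Gallager's type for a *fixed* code. We use the measurement of Cheng and Liu [31], which tests eigenvectors in order of decreasing eigenvalue, an ordering also used by Li [32]. The triangular identity in Step 1 is familiar from the Kaczmarz algorithm [33].

**Proposition 2.** *Let the messages be distinct strings of length $h$. For $D\subseteq[h]$, let $\mathcal N_D(m)$ be the set of messages that differ from $m$ exactly on $D$. Let $\rho_m$ be the output states, and let $\varsigma_m$ be states with $\operatorname{supp}\rho_m\subseteq\operatorname{supp}\varsigma_m$ and at most $\nu$ distinct nonzero eigenvalues altogether. Let $\rho_m'$ be the pinching of $\rho_m$ to the eigenspaces of $\varsigma_m$. For any $s_D\in(0,1)$, with $\alpha_D=1/(1+s_D)$,*
$$P^*\le400\cdot8^h\nu^3\sum_{D\ne\emptyset}\mathbb E_m\operatorname{tr}\Big[\rho'_m\varsigma_m^{\alpha_D-1}\Big(\sum_{m'\in\mathcal N_D(m)}\varsigma_{m'}^{\alpha_D}\Big)^{s_D}\Big].$$

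*Proof.* The pinching inequality $\rho_m\le\nu\rho'_m$ [34] lets us work with $\rho_m'$ at the cost of a factor $\nu$. For each $m$ choose a joint eigenbasis of $\rho'_m$ and $\varsigma_m$. List all these vectors with positive $\rho'$-eigenvalue as $v_1,v_2,\dots$, so that the eigenvalues $\lambda_j$ are nonincreasing. Let $m_j$ be the message of $v_j$, and $y_j>0$ its $\varsigma$-eigenvalue.

Test the projectors $\Pi_j=|v_j\rangle\langle v_j|$ in order, and output $m_j$ at the first success. Outcome $j$ has effect $|u_j\rangle\langle u_j|$, where $u_j=(1-\Pi_1)\cdots(1-\Pi_{j-1})v_j$. The error summed over all messages is at most
$$\sum_j\lambda_j\big(1-|\langle v_j,u_j\rangle|^2\big)=\int_0^\infty e(\lambda)\,d\lambda,\qquad e(\lambda)=\sum_{j:\lambda_j>\lambda}\big(1-|\langle v_j,u_j\rangle|^2\big).$$
Fix $\lambda$, write $e=e(\lambda)$, and keep only the initial segment $\lambda_j>\lambda$. Let $V$ and $U$ have columns $v_j$ and $u_j$. Put
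$$\Gamma=V^\dagger V,\qquad\Xi=\Gamma^{1/2}-1,\qquad x=\|\Xi\|_2^2 .$$

*Step 1: $e\le20x$.* Let $\Upsilon$ be the strictly upper triangular part of $\Gamma$. Telescoping gives $v_j=u_j+\sum_{i<j}u_i\langle v_i,v_j\rangle$, that is, $V=U(1+\Upsilon)$. Put $Z=\Upsilon(1+\Upsilon)^{-1}$, so that $U=V(1-Z)$. From $\Gamma=(1+\Upsilon)^\dagger(1+\Upsilon)-\Upsilon^\dagger\Upsilon$ we get $U^\dagger U=1-Z^\dagger Z$. Hence $\|Z\|_\infty\le1$ and $\|Z\|_2^2=\sum_j(1-\|u_j\|^2)\le e$.

Since $\operatorname{tr}Z=0$ and $\Gamma-1=\Xi^2+2\Xi$,
$$e\le2\operatorname{Re}\sum_j(1-\langle v_j,u_j\rangle)=2\operatorname{Re}\operatorname{tr}(\Gamma-1)Z\le2x+4\sqrt{xe}\le10x+e/2 .$$

*Step 2: splitting $x$.* Put $H=\Xi(\Xi+2)^{-1}$. Since $\Xi\ge-1$, we have $\|H\|_\infty\le1$ and $\|H\|_2^2\le x$. Also $x=\operatorname{tr}(\Gamma-1)H$.

Define $H^D_{ij}$ to be zero unless $m_i\in\mathcal N_D(m_j)$. In that case let it be $H_{ij}$, $H_{ij}/2$ or $0$, according as $y_i>y_j$, $y_i=y_j$ or $y_i<y_j$. The entries of $\Gamma-1$ with $m_i=m_j$ vanish, so
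$$x=2\operatorname{Re}\sum_{D\ne\emptyset}\sum_j\langle v_j,V\xi_{D,j}\rangle,\tag{5}$$
where $\xi_{D,j}$ is column $j$ of $H^D$.

Requiring agreement in one coordinate of the message is a pinching. Requiring disagreement is the identity minus a pinching. The condition on $y$ produces a sum of at most $\nu$ terms, each a product of $H$ with two contractions. Thus $\|H^D\|_\infty\le2^h\nu$. Using $\|VH^D\|_2=\|(1+\Xi)H^D\|_2$, we obtain
$$\|H^D\|_2^2+\|VH^D\|_2^2\le x+(1+2^h\nu)^2x\le5\cdot4^h\nu^2x .\tag{6}$$

*Step 3: one column.* Fix $D$ and $j$, and write $s=s_D$ and $\xi=\xi_{D,j}$. Let $V'$ be $V$ with all columns set to zero except those with $m_i\in\mathcal N_D(m_j)$ and $y_i\ge y_j$. Then $V\xi=V'\xi$ and
$$\Sigma:=V'V'^\dagger\le y_j^{-\alpha}\sum_{m'\in\mathcal N_D(m_j)}\varsigma_{m'}^\alpha .$$
Cauchy-Schwarz with the weight $1+V'^\dagger V'$, followed by $\Sigma(1+\Sigma)^{-1}\le\Sigma^s$, gives
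$$|\langle v_j,V\xi\rangle|^2\le\beta_{D,j}\big(\|\xi\|^2+\|V\xi\|^2\big),\qquad\beta_{D,j}=y_j^{\alpha-1}\Big\langle v_j,\Big(\sum_{m'\in\mathcal N_D(m_j)}\varsigma_{m'}^\alpha\Big)^sv_j\Big\rangle .$$
With (5), (6) and Cauchy-Schwarz over $(D,j)$, we conclude that
$$x\le20\cdot8^h\nu^2\sum_{D}\sum_{j:\lambda_j>\lambda}\beta_{D,j}.$$
Apply Step 1 and integrate over $\lambda$. This weights $\beta_{D,j}$ by $\lambda_j$ and gives the stated traces. ∎

In our applications each $\varsigma_m$ is a tensor product of $L$ states from a finite set that does not depend on $L$. Then $\nu$ is polynomial in $L$ and does not affect exponents.

### 3.3 Improved block error probability

Let $k=1$ and drop the sender index.

**Theorem 3.** *Fix $P$, $R$ and $\delta>0$, and take $\gamma=1/4$. For sufficiently small $\epsilon$ and sufficiently large $n$, the code of Section 3.1 has exponent at least*
$$\max_{0\le s\le1}\min\{E(s)-sR,\ sR/3\}-\delta$$
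*on every classical-quantum channel with input alphabet $\mathcal X$. If $R\ge\frac34I(X;B)$, this equals $E_G-\delta$.*

*Proof.* By continuity it suffices to treat $0<s<1$.

*A kernel for one block.* For $x\in\mathcal T$ put $Y_x=(\rho_x^{(n)})^\alpha$, and let $\bar Y$ be the average of $Y_x$ over $\mathcal T$. For a joint type $\Theta$ with both marginals $P$, let $Y_{x,\Theta}$ be the average of $Y_{x'}$ over those $x'$ for which $(x,x')$ has type $\Theta$. Define
$$\tau_x=\bar Y+\frac1q\sum_\Theta Y_{x,\Theta},\qquad G=\operatorname{tr}Y_x\tau_x^s,\qquad g(x,x')=\frac1G\operatorname{tr}Y_x\tau_x^{-z}Y_{x'}\tau_x^{-\bar z},$$
with $z$ as in (2). By permutation covariance, $G$ does not depend on $x$, and $g$ depends only on the joint type.

From $Y_{x,\Theta}\le q\tau_x$ we get $0\le g\le q$. From $\bar Y\le\tau_x$ we get that the row means of $g$ are at most one. By transitivity, the column means equal the row means. Since $\|Y_x\|_{1+s}=1$, inequality (1) gives
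$$G\le\operatorname{tr}\bar Y^{1+s}+\operatorname{poly}(n)q^{-s}\le\operatorname{poly}(n)\big(2^{-nE(s)}+q^{-s}\big).\tag{7}$$

Set $g^\phi(a,a')=g(\phi(a),\phi(a'))$ for $a\ne a'$, and $g^\phi(a,a)=0$. Consider the $3q$ means of $g^\phi$ along rows, along columns, and along the diagonals $\{(a,a+\Delta):a\in\mathbb A\}$. Each is a sum of independent variables in $[0,2]$ with total expectation at most one. For a row or column this holds after conditioning on one word. For a diagonal it holds after pairing $a$ with $a+\Delta$.

Each such mean $\zeta$ therefore satisfies $\mathbb Ee^{\zeta/2}\le e$, and their maximum has expectation $O(n)$. Let
$$\kappa(\phi)=1+(\text{this maximum})+\sqrt q\,\operatorname{bias}(g^\phi).$$
By Lemma 1, $\mathbb E_\phi\kappa=\operatorname{poly}(n)$.

*Averaging over the outer code.* Write $g_t=g^{\phi^t}$ and $\kappa_t=\kappa(\phi^t)$. Fix $D\subseteq[L]$, and let $c\in\mathcal C$ and $\Delta\in\mathcal C(D)$ be independent and uniform. We claim that
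$$\mathbb E\prod_{t\in D}g_t\big(c(t),c(t)+\Delta(t)\big)\le q^{\epsilon L}\prod_{t\in D}3\kappa_t .\tag{8}$$

Split $g_t(a,a+\Delta)=g_t^0(\Delta)+g_t^1(a,\Delta)$, where $g_t^0$ is the mean over $a$. Then $0\le g_t^0\le\kappa_t$ and $\mathbb E_a|g_t^1(a,\Delta)|\le2\kappa_t$ for every $\Delta$. All Fourier coefficients of $g_t^1$ are at most $\kappa_t/\sqrt q$ in modulus. Expand the product, and consider the term that uses $g^1$ exactly on $F\subseteq D$.

* Suppose $|F|\le L-d$. By (3), the projection of $\mathcal C$ to $F$ has at least $q^{|F|-\epsilon L}$ elements. The law of $c|_F$ is thus at most $q^{\epsilon L}$ times the uniform law. The term is at most $q^{\epsilon L}2^{|F|}\prod_D\kappa_t$ in modulus.
* Suppose $|F|>L-d$. The projection is then injective, so its image has index at most $q^{|F|-3L/4}$. Given $\Delta|_{D\setminus F}$, the vector $\Delta|_F$ is uniform on a coset of $\mathcal C(F)$. This subgroup has index at most $q^{L/4}$ in $\mathbb A^F$. Hence $(c|_F,\Delta|_F)$ is uniform on a coset of index at most $q^{|F|-L/2}\le q^{|F|/2}$. By Poisson summation the term is at most $\prod_D\kappa_t$ in modulus.

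Summing over $F$ proves (8).

Now group the pairs $c\ne c'$ by the support $D$ of their difference, which has $|D|>d$. Bound $g$ by $q$ outside $D$, and use $q^{L-|D|}|\mathcal C(D)|\le q^{L-d}$. By (8) and (4),
$$\mathbb E_c\sum_{c'\ne c}\prod_{t=1}^Lg\big(\phi^t(c(t)),\phi^t(c'(t))\big)\le\Lambda:=\big(\operatorname{poly}(n)\,q^{3/4+2\epsilon}\big)^L ,$$
uniformly in $z$.

*The error.* Apply Proposition 2 with $h=1$ and $\varsigma_m=\rho_m$. Then apply (2) with $\tau=\Lambda\bigotimes_t\tau_{\phi^t(c(t))}$. The expectation in Proposition 2 is at most
$$(1-s)\Lambda^sG^L+s\Lambda^{s-1}G^L\Lambda=\Lambda^sG^L .$$
By (7) and $\log q=\frac43nR+O(1)$,
$$\Lambda^sG^L\le\Big[\operatorname{poly}(n)\,q^{2\epsilon}\big(2^{-n(E(s)-sR)}+2^{-nsR/3}\big)\Big]^L .$$
The loss in the exponent is $\frac83\epsilon R+O(n^{-1}\log n)$, independently of $s$ and of the channel. We choose first $\epsilon$ and then $n$ to make it smaller than $\delta$.

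Finally, if $R\ge\frac34I(X;B)$, concavity gives $E(s)-sR\le s(I(X;B)-R)\le sR/3$. ∎

Let $C$ be the Holevo capacity. The sphere packing bound [7] limits the exponent of any code of rate $R$ to $\sup_{s\ge0}\max_P[E(s)-sR']$, for every $0<R'<R$. The critical rate $R_{\rm cr}$ is the rate above which the supremum can be restricted to $s\le1$. Approximating an optimal $P$ by rational distributions, we obtain the following.

**Corollary 4.** *For every classical-quantum channel, every rate with $\max\{R_{\rm cr},\frac34C\}<R<C$ and every $\delta>0$, an explicit linear-time encodable code has exponent within $\delta$ of the best achievable by any code.*

### 3.4 Multiple access channel

We now allow $k$ senders and a receiver that decodes only those in $J$. Put
$$\gamma=\frac{\min_iR_i}{12R_{[k]}},\qquad E^\sharp=\min_{\emptyset\ne S\subseteq J}\ \max_{0\le s\le3\gamma}\ \min_{T\subseteq S}\big[E_T(s)-sR_T+s\gamma^2R_{S\setminus T}\big].$$
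The term $T=S$ is Gallager's. The other terms account for inner blocks in which two codewords coincide.

**Theorem 5.** *Fix the distributions $P_i$, the rates $R_i>0$ and $\delta>0$. For sufficiently small $\epsilon$ and sufficiently large $n$, the code of Section 3.1 has exponent at least $E^\sharp-\delta$ for every receiver.*

We first count confusable pairs. A *pattern* is a tuple $\mathbf D=(D_i)_{i\in[k]}$ of subsets of $[L]$. For a pattern put
$$S=\{i:D_i\ne\emptyset\},\qquad T_t=\{i:t\in D_i\},$$
$$\ell_T=\prod_{i\in T}q_i^{1-\gamma}\prod_{i\in S\setminus T}q_i^{-\gamma^2},\qquad\Lambda=\prod_{t=1}^L\ell_{T_t}.$$
For a kernel $g$ write $\|g\|_*=\mathbb Eg+Q^{3\gamma}\operatorname{bias}(g)$.

**Lemma 6.** *Let $g_t$ be a $T_t$-kernel for each $t$, and let $c$ be uniform on $\prod_i\mathcal C_i$. Summing over the codeword tuples $c'$ for which $c'_i$ differs from $c_i$ exactly on $D_i$,*
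$$\mathbb E_c\sum_{c'}\prod_tg_t\big(c(t),c'_{T_t}(t)\big)\le2^LQ^{2\epsilon L}\Lambda\prod_t\|g_t\|_* .$$
*This includes $S=\emptyset$, where $c'=c$ and $\Lambda=1$.*

*Proof.* We may assume $|D_i|>d$ for $i\in S$, since otherwise the sum is empty. The pairs $(c,c')$ with $c_i+c_i'\in\mathcal C_i(D_i)$ for all $i$ form a subgroup $\Omega$ of $\prod_t\mathbb G_t$, where $\mathbb G_t=\mathbb A\times\mathbb A_{T_t}$. Apply Poisson summation to $\Omega$.

A character with support $F\subseteq[L]$ contributes at most $|\Omega|\,Q^{-3\gamma|F|}\prod_t\|g_t\|_*$ to the sum over $\Omega$. Let $\Omega_F$ be the set of elements of $\Omega$ that vanish on $F$. The number of characters supported within $F$ and trivial on $\Omega$ is $|\Omega_F|\prod_{t\in F}|\mathbb G_t|/|\Omega|$. By (3),
$$|\Omega_F|\prod_{t\in F}|\mathbb G_t|\le Q^{\max(|F|,\,L-d)}\prod_{i\in S}q_i^{\max(|D_i\cap F|,\,|D_i|-d)} .$$

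The exponents satisfy
$$\max(|F|,L-d)\le(1-\gamma)L+\gamma|F|+\epsilon L,$$
$$\max(|D_i\cap F|,|D_i|-d)\le(1-\gamma)|D_i|-\gamma^2(L-|D_i|)+2\gamma|F|+\epsilon L .$$
For the second line, use $|D_i\cap F|\le(1-2\gamma)|D_i|+2\gamma|F|$ together with $|D_i|>d\ge(\gamma-\epsilon)L$.

The terms involving $|F|$ cancel against $Q^{-3\gamma|F|}$. Summing over $F$ and dividing by $\prod_i|\mathcal C_i|\ge Q^{(1-\gamma)L}$ gives the claim. ∎

*Proof of Theorem 5.* **Reference states.** For $\phi\in\Phi$ and $a\in\mathbb A$, let $\omega_a=\rho^{(n)}_{\phi(a)}$ and $\bar\omega_a=\mathbb E_{a_{J^c}}\omega_a$. In block $t$ these are formed with $\phi=\phi^t$. The receiver must identify $m=c_J$. Its state, and our reference state, are
$$\rho_m=\mathbb E_{c_{J^c}}\bigotimes_t\omega_{c(t)},\qquad\varsigma_m=\bigotimes_t\bar\omega_{c(t)} .$$
The support of $\rho_m$ lies in that of $\varsigma_m$.

Apply Proposition 2, regarding $m$ as a string of $h=|J|L$ symbols. The sets $D$ are then patterns with $\emptyset\ne S\subseteq J$. Their number and the prefactor together are at most $16^{kL}$ times a polynomial in $L$. It remains to bound the term of one pattern, for any $0<s\le3\gamma$.

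Pinching is the long-time average of conjugation by $\varsigma_m^{iu}$. So $\rho_m'\varsigma_m^{\alpha-1}$ is a limit of averages over $u\in\mathbb R$ of $\mathbb E_{c_{J^c}}\bigotimes_t\tilde Y_{c(t)}$, where
$$\tilde Y_a=\bar\omega_a^{-\xi}\omega_a\bar\omega_a^{-\bar\xi},\qquad\xi=\tfrac{1-\alpha}2+iu .$$
All bounds below are uniform in $u$ and in $z$.

Put $Y_a=\bar\omega_a^\alpha$, so that $\mathbb E_{a_{J^c}}\tilde Y_a=Y_a$. The operator $\tilde Y_a$ has the same nonzero spectrum as $\omega_a^{1/2}\bar\omega_a^{\alpha-1}\omega_a^{1/2}$. Since $\omega_a\le Q\bar\omega_a$, the latter is at most $Q^{1-\alpha}\omega_a^\alpha$. Hence $\|\tilde Y_a\|_{1+s}\le Q^s$.

**Kernels.** For $T\subseteq J$ let $\sigma_{T,a}=\mathbb E_{a_T}Y_a$, which has $\|\sigma_{T,a}\|_{1+s}\le1$. Define
$$f_T(a)=\operatorname{tr}\tilde Y_a\sigma_{T,a}^s,\qquad g_T(a,a'_T)=\operatorname{tr}\tilde Y_a\sigma_{T,a}^{-z}Y_{a'}\sigma_{T,a}^{-\bar z},\qquad G_T(\phi)=\mathbb E_a\operatorname{tr}\sigma_{T,a}^{1+s},$$
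where $a'$ agrees with $a$ outside $T$. Both functions have mean $G_T$. Since $\sigma_{T,a}\ge Y_a/Q$, we have $G_T\ge Q^{-s}$. By Hölder's inequality,
$$\mathbb E_{a'_T}\,g_T=f_T(a)\le Q^s,\qquad\mathbb E_{a_T,a_{J^c}}\,g_T=\operatorname{tr}Y_{a'}\sigma_{T,a}^s\le1 .$$

Now set $g_T$ to zero wherever $a_i=a_i'$ for some $i\in T$. This makes it a $T$-kernel, while $f_T$ is an $\emptyset$-kernel. Lemma 1 applies to both, with
$$\sqrt{w\bar g}\le\sqrt{Q^sG_T}\le Q^sG_T .$$
Our choice of $\gamma$ gives $Q^{3\gamma+s}\le Q^{6\gamma}=O(\sqrt{q_{\min}})$. Therefore
$$\mathbb E_\phi\|f_T\|_*\le\operatorname{poly}(n)\,\mathbb E_\phi G_T,\qquad\mathbb E_\phi\|g_T\|_*\le\operatorname{poly}(n)\,\mathbb E_\phi G_T .\tag{9}$$

**The mean of $G_T$.** We claim that
$$\mathbb E_\phi G_T\le\operatorname{poly}(n)\sum_{T'\subseteq T}2^{-nE_{T'}(s)}\prod_{i\in T\setminus T'}q_i^{-s} .\tag{10}$$
The quantity $G_T$ is jointly concave, monotone and homogeneous in the $\bar\omega_a$. Averaging over the maps $\phi_{J^c}$ therefore replaces $\bar\omega_a$ by $\bar\rho^{(n)}_{\phi_J(a_J)}$, at a cost $\operatorname{poly}(n)$.

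Next, for independent identically distributed positive operators $A_1,\dots,A_q$, operator concavity and (1) give
$$\mathbb E\operatorname{tr}\Big(\frac1q\sum_jA_j\Big)^{1+s}\le\mathbb E\operatorname{tr}A_1\big(\mathbb EA_1+A_1/q\big)^s\le\operatorname{tr}(\mathbb EA_1)^{1+s}+q^{-s}\,\mathbb E\operatorname{tr}A_1^{1+s} .$$
Apply this to each sender in $T$ in turn, conditioning on the others. The average over that sender's inner codebook becomes either an expectation, or a single random word with the factor $q_i^{-s}$. Bounding the uniform distributions on the $\mathcal T_i$ by product distributions proves (10).

**The error.** Use (2) with $\tau=\Lambda\bigotimes_t\sigma_{T_t,c(t)}$. Its support contains that of every competitor with pattern $\mathbf D$. For fixed $u$, the term of this pattern is at most
$$\Lambda^s\,\mathbb E_c\prod_tf_{T_t}+\Lambda^{s-1}\sup_z\mathbb E_c\sum_{c'}\prod_tg_{T_t} .$$
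By Lemma 6, this is at most
$$2^LQ^{2\epsilon L}\Big(\prod_t\ell_{T_t}^s\|f_{T_t}\|_*+\sup_z\prod_t\ell_{T_t}^s\|g_{T_t}\|_*\Big).$$
In each factor, replace $T_t$ by a sum over all $T\subseteq S$. Then apply (4), (9) and (10). For $T'\subseteq T\subseteq S$,
$$\ell_T\prod_{i\in T\setminus T'}q_i^{-1}=O\big(2^{n(R_{T'}-\gamma^2R_{S\setminus T'})}\big).$$
The term of the pattern is thus at most
$$\Big[\operatorname{poly}(n)\,Q^{2\epsilon}\max_{T\subseteq S}2^{-n(E_T(s)-sR_T+s\gamma^2R_{S\setminus T})}\Big]^L .$$
Proposition 2 allows us to optimize $s$ separately for each $S$. The total loss in the exponent is $2\epsilon R_{[k]}/(1-\gamma)+O(n^{-1}\log n)$, independently of the receiver. Choosing $\epsilon$ and then $n$ completes the proof. ∎

**Corollary 7.** *Suppose $R_T<I_T$ for all nonempty $T\subseteq J$.*

1. *Then $E^\sharp>0$.*
2. *Suppose also that no $E_S$ with $\emptyset\ne S\subseteq J$ is linear in $s$. This holds, for example, if the states $\bar\rho$ have full rank. For any $0<R_-\le R_+$ there is $E_*>0$ such that $E^\sharp\ge\min\{E_G,E_*\}$ for all such rates in $[R_-,R_+]^k$. In particular, $E^\sharp=E_G$ whenever also $\min_S(I_S-R_S)\le E_*$.*

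*Proof.* Choose $c>0$ with $E_T(s)\ge sI_T-cs^2$ on $[0,1]$ for all $T$. Part 1 follows by taking $s$ small.

For part 2, let $s_0,\eta>0$ be lower bounds on $3\gamma$ and on $\gamma^2\min_iR_i$ over the given range of rates. Put $s_1=\min\{s_0,\eta/2c\}$. For $s\le s_1$, every bracket in $E^\sharp$ with $T\ne S$ is at least $s\eta/2$. By concavity, analyticity and nonlinearity,
$$\epsilon_0=\min\Big\{\eta/2,\ \min_S\big(I_S-E_S'(s_1)\big)\Big\}>0 .$$

If $I_S-R_S\le\epsilon_0$, then $E_S(s)-sR_S$ attains its maximum in $[0,s_1]$, where it is at most $s\eta/2$. The set $S$ then contributes exactly Gallager's term. Otherwise take $s_2=\min\{s_1,\epsilon_0/2c\}$. At this point all brackets are at least $E_*:=s_2\epsilon_0/2$. The last assertion follows from $E^\sharp\le E_G\le\min_S(I_S-R_S)$.

Finally, for full-rank states $E_S$ is bounded above on $[0,\infty)$. It therefore cannot be linear with slope $I_S>0$. ∎

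For $J=[k]$, the inequalities $R_T<I_T$ describe the interior of Winter's multiple access region [35] for the given input distributions.

### 3.5 Compound channels

The encoder in Theorems 3 and 5 does not depend on the channel. As in [1], let the receiver know which member of a family of channels is in use. One code then attains the stated exponent on every member, and the family may be infinite.

The convergence is uniform if the output dimension is bounded, since only $\nu$ depends on it. No alignment of index sets is needed.

### 3.6 Interference channel

Take $k=4$, with private streams $1,2$ and common streams $3,4$ of positive rates. The two transmitters apply symbolwise maps $\varphi_1(x_1,x_3)$ and $\varphi_2(x_2,x_4)$. The receivers decode $J_1=\{1,3,4\}$ and $J_2=\{2,3,4\}$. The fourteen conditions $R_T<I_T$ are the strict Han-Kobayashi inequalities [36] considered in [1].

The joint error is at most the sum of the two individual errors. Theorem 5 therefore gives the rate pair $(R_1+R_3,R_2+R_4)$ with exponent at least
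$$\min\{E^\sharp_1,E^\sharp_2\}-\delta ,$$
which is positive for small $\delta$. Suppose both receivers satisfy the assumption of Corollary 7(2). Near the boundary of the region of stream rates, the bound is then $\min\{E_{G,1},E_{G,2}\}-\delta$.

The interfering private stream comes from a deterministic code, so it cannot be treated as independent noise. The reference states in Proposition 2 are what make this case accessible.

### 3.7 Broadcast channel

Let the transmitter send $\varphi(x_0,x_1,x_2)$, and let receiver $j$ decode $\{0,j\}$. For independent auxiliary variables, Theorem 5 and Corollary 7 apply directly.

For the correlated variables of the Marton-Gelfand-Pinsker region we have only the following weaker consequence, of the kind that ordinary concatenation also gives. Let $R$ be positive rates in the interior of that region. By [1, 11], some coordinatewise larger rates $R'$ are achievable. Fix a deterministic code of length $n_0$ and error $\epsilon_0$ at these rates, and regard its three messages as uniform channel inputs.

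For large $n_0$ and small $\epsilon_0$, Fano's inequality gives $I_T\ge(1-\epsilon_0)n_0R'_T-1>n_0R_T$ for both receivers. Corollary 7(1) then yields a linear-time encoder with exponentially small error. The fixed finite code depends on the channel, and we do not obtain a single-letter exponent.

## 4 Conclusions and outlook

### 4.1 Further directions

The fraction $3/4$ comes from square-root cancellation in Lemma 1. It would be interesting to reach all rates above the critical rate, and to enlarge the neighbourhood in Corollary 7.

Our analysis does not give an efficient decoder, and the block lengths it requires are impractically large. Smaller algebraic families of inner maps might address the second point. A single-letter exponent for explicit codes with binning also remains open.

### 4.2 Conclusion

At high rates, the optimal error exponent of a classical-quantum channel can be approached without any random choice. One channel-independent construction, with linear-time encoding and successive cancellation decoding, replaces the error $2^{-N^\beta}$ of [1] by exponential decay. It comes arbitrarily close to the reliability function above both the critical rate and three quarters of the capacity. For non-degenerate multiple access and interference channels with positive rates, it comes arbitrarily close to Gallager's exponent near the boundary of the rate region.
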